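# A Show of Hands: Minimax Regret of Cooperative Bandits with Shareable Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the no-sensing multiplayer bandit with shareable arms, $M$ players choose among $K$ arms of unknown capacity for $T$ rounds, and an overloaded arm pays nothing. We determine the minimax regret up to logarithmic factors, for every population size, and find that it depends sharply on the largest capacity. It is $M\sqrt{KT}$ when capacities are unrestricted, $\sqrt{MKT}+M(KT)^{1/3}+MK$ when no arm holds all $M$ players, and $\sqrt{MKT}+MK$ when no arm holds more than $\lceil M/2\rceil$. One algorithm, CHORUS, attains all three rates by using overloads to count many players' votes at once. The cube-root lower bound holds against every signaling scheme and rests on a switching lemma from circuit complexity.

## 1 INTRODUCTION

A lone learner facing $K$ arms for $T$ rounds has minimax regret of order $\sqrt{KT}$. A team that pools its observations can do much better per member. We ask how much of this gain survives when the members can reach each other only by congesting the arms.

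We work in the MMAB-SAX model of Hu and Pacchiano (2025). Arm $k$ has an unknown reward distribution on $[0,1]$ with mean $\mu_k$, and an unknown capacity $C_k\in[M]$. In round $t$, player $p$ pulls an arm $a_t^p$. Let $\psi_t(k)$ be the number of players on arm $k$. If $\psi_t(k)\le C_k$, these players receive independent samples. Otherwise the arm is *overloaded* and they all receive zero. A player sees only her own reward.

Assume $\sum_kC_k\ge M$. An optimal allocation $n^*$ fills the arms in decreasing order of mean and earns $W=\langle n^*,\mu\rangle$ per round. The regret is
$$
\mathcal R_T=TW-\mathbb E\sum_{t=1}^T\sum_{k=1}^K\mu_k\,\psi_t(k)\,\mathbb 1\{\psi_t(k)\le C_k\}.
$$

Hu and Pacchiano proved that logarithmic instance-dependent regret is possible here. They left open both lower bounds and the correct scaling in large systems. We address these two questions in the minimax sense. The answer depends on the *slack*
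$$
d=M-\max_kC_k .
$$
Write $\mathcal R^*(d)$ for the minimax regret of decentralized algorithms over instances with slack at least $d$.

For example, take $K=4$ and $M=T$. Up to logarithms, the optimal regret *per player* is $T^{1/2}$ if an arm may hold everyone. It drops to $T^{1/3}$ if every capacity is at most $M-1$. It is polylogarithmic, with no assumption on the gaps, if every capacity is at most $\lceil M/2\rceil$.

## 2 RELATED WORK

For unit capacities, Boursier and Perchet (2019) used collisions to send bits. Huang et al. (2022) and Pacchiano et al. (2023) did so without sensing, by first agreeing on an arm with a large mean. Gan (2026) obtains $\sqrt T$ regret against adversarial rewards, at a factor $M$ above the centralized rate. Bubeck and Budzinski (2020) and Liu and Sellke (2022) prove lower bounds in models where signaling is impossible.

Shareable arms appear in Wang, Xie and Lui (2022), where an overloaded arm still pays up to its capacity. The closest work to ours is the A-CAPELLA algorithm of Hu and Pacchiano (2025). For $K\ge M$, their worst-case bound is $\tilde O(MK\sqrt{K(K-V)T\max\{M,K-V\}})$, where $V$ is the number of arms that $n^*$ uses. We borrow their coordinator, their communication arm, and their idea of holding the coordinator to a stricter test than the listeners.

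With explicit messages and no congestion, Wang, Hu, Chen and Wang (2020) obtain regret $\tilde O(\sqrt{MKT})$, and prove $\Omega(M\sqrt{KT})$ when there are too few messages. Computing sums through interference goes back to Nazer and Gastpar (2007).

**Table 1: Worst-case regret, up to logarithms.**

| Slack | A-CAPELLA ($M\le K/2$) | This paper (all $M$; upper and lower bound) |
|---|---|---|
| $d=0$ | $MK^{5/2}\sqrt T$ | $M\sqrt{KT}$ |
| $d=1$ | $MK^{5/2}\sqrt T$ | $\sqrt{MKT}+M(KT)^{1/3}+MK$ |
| $M/K\le d\le M/2$ | $MK^{5/2}\sqrt T$ | $\sqrt{MKT}+MK$ |

Our allocation rule uses the square-root regularizer of Audibert and Bubeck (2009), and its analysis follows the induction of Simchi-Levi and Xu (2022). Our lower bounds use the hard instances of Auer et al. (2002) and Rossman's (2019) form of Håstad's (1986) switching lemma. Absorbing a small bias into a random restriction is a known device for the coin problem (Cohen et al., 2014).

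## 3 ASSUMPTIONS & NOTATIONS

**Assumption 3.1 [Shared Knowledge].** We have $M\ge2$ and $T\ge K\ge4$. As in Hu and Pacchiano (2025), each player knows $M$, $K$, $T$, her own index and the arm indices. Means may be tied.

Let $L=\lceil4\ln(MKT)\rceil$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L$, and all other hidden constants are absolute. We draw independent samples $X_{p,k,t}$ in advance. Player $p$ receives $X_{p,k,t}$ if she pulls arm $k$ in round $t$ and the arm is not overloaded.

**Definition 3.2 [Blocks].** A *block* of length $\omega$ is a run of $\omega$ rounds in which nobody changes arm. A player's *total* is the sum of her rewards in the block. Arm $k$ is *reliable* for this length if $\omega\mu_k\ge2L$.

**Proposition 3.3 [The Good Event].** There is an event $\mathcal E$ of probability at least $1-1/(MT)$ on which every total $Y$, collected on an arm $k$ in a block of length $\omega$, satisfies:

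- **(G1)** If $k$ is reliable, then $Y=0$ exactly when $k$ is overloaded.
- **(G2)** If $Y\ge5L$, then $k$ is reliable. If $Y\ge25L$, then $\omega\mu_k>12L$.
- **(G3)** Without overload, $\omega\mu_k\ge12L$ implies $Y\ge5L$, and $\omega\mu_k\ge52L$ implies $Y\ge25L$.

All proofs are in Appendix A.

## 4 ALGORITHM OVERVIEW

Player 1 is the *coordinator*. In Phase 1, the players find a communication arm. They then run batches $j=0,1,2,\dots$ until the horizon ends. Each batch consists of a capacity survey (Phase 2), followed by $2^j$ rounds of play and a report to the coordinator (Phase 3).

**Theorem 4.1 (Simplified).**
$$
\mathcal R^*(d)=
\begin{cases}
\tilde\Theta\big(M\sqrt{KT}\big), & d=0,\\
\tilde\Theta\big(\sqrt{MKT}+M(KT)^{1/3}+MK\big), & d=1,\\
\tilde\Theta\big(\sqrt{MKT}+MK\big), & M/K\le d\le M/2.
\end{cases}
$$
CHORUS attains these rates without knowing $d$ and without shared randomness.

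### 4.1 Phase 1: Rendezvous

Phase 1 runs through stages $(\lambda,c)$. The outer loop is over budgets $\lambda=1,2,4,\dots$, and the inner loop is over $c=1,2,4,\ldots<M$. A stage uses blocks of length
$$
\omega=\lfloor\lambda/(K+M/c)\rfloor,
$$
and is skipped if $\omega=0$. Put $g=\min(2c,M)$. Players $1,\dots,g$ form the *committee*, and the others are *listeners*. The stage looks for a reliable arm with $c\le C_k<g$.

#### 4.1.1 Committee Protocol

The committee examines each arm $k$ in turn. Anyone not told to pull $k$ pulls another arm. To *test* a load $n\in[c,g]$, the first $n$ members pull $k$ for one block, and then the last $n$ do. Every member takes part at least once.

1. Test the load $c$. A member *trusts* $k$ if she gets a total of at least $5L$ on it.
2. Binary search for $\min(C_k,g)$ in $[c,g]$, using exactly $\lceil\log_2M\rceil$ tests. Each member reads a zero total as an overload and follows her own readings. Call her result $\tilde C$.
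3. Reserve two blocks. If $\tilde C<g$, the first $\tilde C$ of the players $2,\dots,g$ pull $k$ in one block, and the last $\tilde C$ of them pull it in the other.
   - The coordinator *adopts* $k$ if $\tilde C<g$, she had a total of at least $25L$ on $k$ in Step 1, and she has adopted no arm yet. In that case she pulls $k$ in both blocks.
   - Another member adopts $k$ if she trusts it, $\tilde C<g$, and she gets a zero total on $k$ in this step.

#### 4.1.2 Listener Protocol

Split the listeners into at most $\lceil M/c\rceil$ cohorts of size at most $c$, and let $P=\max(K,\lceil M/c\rceil)$. A *tour* with parking arm $u$ has $P$ blocks. In block $s$, cohort $i$ pulls arm $1+((i+s)\bmod P)$ if this arm exists, and arm $u$ otherwise.

For each $u\in\{1,2\}$, run two tours. During the first, the committee pulls $u$. During the second, it pulls its adopted arm, or $u$ if it has none. A listener adopts $k\ne u$ if her total on $k$ is at least $5L$ in the first tour and zero in the second.

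If an arm $\nu$ has been adopted, everyone learns $C:=C_\nu$ by one more binary search in $[c,g]$. Here a load $n$ is tested by covering $[M]$ with $\lceil M/c\rceil$ sets of $n$ players. Phase 1 then ends, and $\lambda$ and $\omega$ keep their final values.

#### 4.1.3 Fallback

Suppose that all stages with $\lambda\le416L\sqrt{KT}$ have failed. Then all $M$ players pull each arm together for one block of length $\lceil2L\sqrt{T/K}\rceil$. A player who sees a positive reward in these blocks runs Exp3 afterwards. The others resume Phase 1.

#### 4.1.4 Guarantees

Define
$$
\Lambda=\min_{k:\,C_k<M,\ \mu_k>0}\frac{K+M/C_k}{\mu_k},\qquad \mu^\circ=\max_{k:\,C_k=M}\mu_k,
$$
with $\min\emptyset=\infty$ and $\max\emptyset=0$. The next lemma shows that rendezvous is slow only when the arms that can be overloaded are worth little.

**Lemma 4.2.**

(a) $W\le M\mu^\circ+2MK/\Lambda$.

(b) Suppose that $\mathcal E$ holds and nobody has switched to Exp3. After each stage, either nobody has adopted an arm, or everybody has adopted the same reliable arm $\nu$, with $c\le C_\nu<g$. Only budgets $\lambda\le416L\Lambda$ are used.

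Put $h=\min(C,M-C)$ and $Q_0=K+\lceil M/C\rceil$, so that $\omega Q_0\le2\lambda$. The communication arm lets the coordinator address $C$ players at once and count the votes of $h$ players at once.

**Lemma 4.3.** Let $Q\ge Q_0$ be known to all players, with $\log Q=O(L)$. On $\mathcal E$, each task below takes a fixed number $O(L^3Q)$ of blocks of length $\omega$.

(a) *Dispatch.* The coordinator delivers $O(Q)$ messages of $O(L)$ bits. Each is addressed to an interval of players, and the intervals have total length $O(CQ)$.

(b) *Tally.* She names $O(Q)$ intervals of at most $h$ players. For each interval, she names an integer in $[0,T]$ that each member holds, and learns the sum of these integers.

### 4.2 Phase 2: Capacity Survey

In batch $j$, the coordinator holds estimates $\hat\mu^j$, starting from $\hat\mu^0=0$. The survey gives each relevant arm a *level* $\ell(k)$, which fixes $\mu_k$ up to a constant factor, and a certified capacity $\hat C_k$. Arms without a level have $\hat C_k=0$. Poor arms need long blocks, so better arms are kept full while they are tested.

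Step $i=0,1,2,\dots$ runs as follows.

1. Let $F_i=\{k:\ell(k)\le i-4\}$ and $m_i=(M-\sum_{k\in F_i}\hat C_k)_+$. Dispatch $m_i$ to everyone, and stop if it is zero. Otherwise *seat* players $m_i+1,\dots,M$ on $F_i$, with an interval of $\hat C_k$ players on arm $k$. Players $1,\dots,m_i$ form the *pool*.
2. In the first survey only, run a sweep (defined below) with load 1 on every arm that has no level. Set $\ell(k)=i$ if the coordinator's total in block $k$ is at least $25L$. Later surveys reuse these levels.
3. Set $\hat C_k=1$ for every arm of level $i$. For $c=1,2,4,\ldots\le M$:
   - List the level-$i$ arms with $\hat C_k=c$ by decreasing $\hat\mu^j_k$. Keep the first $\lceil M/c\rceil$. The others are *passed over*.
   - Raise $\hat C_k$ to $\min(C_k,m_i,2c)$ for all kept arms, by parallel binary searches that use $\lceil\log_2M\rceil$ sweeps.

In a *sweep*, the coordinator picks loads $n_k\le m_i$ for some arms outside $F_i$, and dispatches $k$ to players $1,\dots,n_k$. Then come $K$ blocks of length $2^i$. In block $k$, those players pull $k$, and seated players pull their own arms. The rest of the pool pulls an arm outside $F_i\cup\{k\}$, or $k$ itself if there is no such arm. For this purpose, the coordinator announces two arms outside $F_i$, or the only one.

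### 4.3 Phase 3: Allocation and Reporting

After the first survey, the coordinator computes
$$
\hat W=\max\Big\{\sum_kx_k2^{-\ell(k)}:\ 0\le x_k\le\hat C_k,\ \sum_kx_k=M\Big\}.
$$
She announces a reporting budget $Q$, which determines the fraction $\phi$ of samples to be reported:
$$
Q=Q_0+\Big\lceil\Big(\frac{KT}{M-C}\Big)^{1/3}\min\Big\{1,\frac{M}{\omega\hat W}\Big\}\Big\rceil,\qquad \phi=\min\{1,hQ/M\}.
$$
Tallies use this budget. All other dispatches use the budget $Q_0$.

In batch $j$, let $\tau=2^j$ and $\beta_j=8\sqrt{L/(\phi\tau)}$. The coordinator computes
$$
x^j=\arg\max\Big\{\langle x,\hat\mu^j\rangle+2\beta_j\sum_k\sqrt{x_k}:\ 0\le x_k\le\hat C_k,\ \sum_kx_k=M\Big\}.\tag{1}
$$
She rounds each $\tau x^j_k$ up or down to an integer $s_k$, keeping $\sum_ks_k=M\tau$.

Order the $M\tau$ cells (player, round) by player, and then by round. Arm $k$ receives $s_k$ consecutive cells, as in McNaughton's (1959) wrap-around rule. Since $s_k\le\tau\hat C_k$, no arm is overloaded. The coordinator dispatches each range of cells to its owners, and the players follow this schedule for $\tau$ *play rounds*.

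Each player turns each reward $r$ into a private Bernoulli$(r)$ bit. By a tally, the coordinator learns the average bit in the first $\lceil\phi s_k\rceil$ cells of each arm $k$. This average is $\hat\mu_k^{j+1}$, taken to be zero if $s_k=0$.

**Lemma 4.4.** On $\mathcal E$, a survey uses $O(L^3)$ dispatches, and its other rounds cost $O(L^4MK)$ regret. If the first survey ends, then $12L\hat W\le W\le104L\hat W$. Moreover, there is then a fixed polytope
$$
\mathcal X=\Big\{x:\ 0\le x_k\le\bar C_k,\ \sum_kx_k=M\Big\},\qquad \bar C_k\le C_k,
$$
which contains $n^*$, and over which every $x^j$ maximizes the objective in (1).

**Lemma 4.5.** On $\mathcal E$, outside a further event of probability at most $1/(MT)$, the play rounds cost $O(\sqrt{LMKT/\phi}+(M+K)L)$ regret in total.

## 5 REGRET ANALYSIS

Three costs appear. Rendezvous and surveys cost $\tilde O(MK)$ when $d\ge1$. Fully pooled learning costs $\tilde O(\sqrt{MKT})$. The third cost arises when the communication arm has capacity $M-d$ close to $M$. Hearing from $m$ players then costs about $Mm/d$, and learning from their samples alone costs $M\sqrt{KT/m}$. Balancing these gives a cube root.

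**Theorem 5.1 (Regret Bound for CHORUS).** On every instance, $\mathcal R_T=\tilde O(M\sqrt{KT})$. On every instance with slack $d\ge1$,
$$
\mathcal R_T=\tilde O\Big(\sqrt{MKT}+M(KT/d)^{1/3}+MK\Big).
$$

**Theorem 5.2 (Lower Bound).** We have $\mathcal R^*(0)=\Omega(M\sqrt{KT})$. For $1\le d\le M/2$,
$$
\mathcal R^*(d)=\Omega\Big(\sqrt{MKT}+M\Big(\frac{KT}{d^2L^4}\Big)^{1/3}+MK\Big).
$$
These bounds hold for Bernoulli rewards, even with known capacities and shared randomness.

Theorem 4.1 follows, because $d\ge M/K$ gives $M(KT/d)^{1/3}\le(\sqrt{MKT})^{2/3}(MK)^{1/3}$.

The cube root is the hard part of Theorem 5.2. Small regret limits the number of overloads. But rounds without an overload are free, and each reveals that *somebody* was absent from the arm. Conditioning on such facts makes the players' samples dependent. Lower bounds for blackboard protocols, such as those of Braverman et al. (2016), rely on exactly the independence that is lost.

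We use a different structure. Each pattern of overloads is described by a conjunction of *clauses*, that is, events of the form $\bigcup_p\{X_p\in A_p\}$. The next lemma controls such a conjunction under $K$ perturbations at once. Its bound does not depend on the number of players.

**Lemma 5.3.** There is an absolute constant $\kappa\ge1$ with the following property. Let $X_1,\dots,X_M$ be independent and finite-valued. Let $E$ be a conjunction of at most $N$ clauses with $\mathbb P(E)>0$, and put $\rho=1/(2\kappa\log_2(2N))$. Let $\delta_{p,k}(X_p)$ have mean zero and satisfy $\sum_k\delta_{p,k}^2\le\eta^2$ pointwise, where $\eta\le\rho/4$. Define
$$
P_k^\pm(E)=\mathbb E\Big[\mathbb 1_E\prod_p\big(1\pm\delta_{p,k}(X_p)\big)\Big].
$$
Then
$$
\sum_k\ln\frac{\mathbb P(E)^2}{P_k^+(E)\,P_k^-(E)}\le\frac{8\eta^2}{\rho^2}\Big(\log_2\frac1{\mathbb P(E)}+2\Big).
$$

## 6 CONCLUSION

With free communication, Phases 2 and 3 with $\phi=1$ give regret $\tilde O(\sqrt{MKT}+MK)$ for every slack. The terms $M\sqrt{KT}$ and $M(KT)^{1/3}$ are therefore prices of decentralization. In the worst case, larger capacities make learning harder, because they weaken the players' only channel.

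One gap remains. For $1<d<M/K$, the cube-root terms in Theorems 5.1 and 5.2 differ by a factor $d^{1/3}$, up to logarithms. This range is empty when $K\ge M$. We have not optimized the logarithms, and we still assume that players know their indices.

## References

- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Boursier, E. and Perchet, V. (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Bubeck, S. and Budzinski, T. (2020). Coordination without communication: optimal regret in two players multi-armed bandits. *COLT*.
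- Bubeck, S. and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*
- Cohen, G., Ganor, A. and Raz, R. (2014). Two sides of the coin problem. *RANDOM*.
- Gan, C. (2026). Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688.
- Harsha, P., Molli, T. and Shankar, A. (2023). Criticality of AC⁰-formulae. *CCC*. arXiv:2212.08397.
- Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. *STOC*.
- Hu, X. and Pacchiano, A. (2025). Meet me at the arm: The cooperative multi-armed bandits problem with shareable arms. arXiv:2506.10127.
- Huang, W., Combes, R. and Trinh, C. (2022). Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*.
- Liu, A. and Sellke, M. (2022). The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. *COLT*.
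- McNaughton, R. (1959). Scheduling with deadlines and loss functions. *Management Science*.
- Nazer, B. and Gastpar, M. (2007). Computation over multiple-access channels. *IEEE Trans. Inf. Theory*.
- Pacchiano, A., Bartlett, P. and Jordan, M. (2023). An instance-dependent analysis for the cooperative multi-player multi-armed bandit. *ALT*.
- Rossman, B. (2019). Criticality of regular formulas. *CCC*.
- Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*
- Wang, X., Xie, H. and Lui, J. (2022). Multiple-play stochastic bandits with shareable finite-capacity arms. *ICML*.
- Wang, Y., Hu, J., Chen, X. and Wang, L. (2020). Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*.

# Supplementary Materials

## A TECHNICAL APPENDICES

### A.1 Proofs for the upper bound

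**Proof of Proposition 3.3.** A variable $X\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$, by convexity. Let $\mathcal E$ be the event that
$$
\tfrac12|I|\mu_k-L<\sum_{t\in I}X_{p,k,t}<2|I|\mu_k+L
$$
for all players $p$, arms $k$ and intervals $I\subseteq[T]$. By Markov's inequality and a union bound, it fails with probability at most $2MKT^2e^{-L}\le1/(MT)$. Properties (G1)–(G3) follow by substitution. ∎

**Proof of Lemma 4.2.** (a) Every arm with $C_k<M$ has $\mu_k\le(K+M/C_k)/\Lambda$. Also, $\sum_kn_k^*(K+M/C_k)\le2MK$. The remaining arms contribute at most $M\mu^\circ$.

(b) Suppose that some member trusts $k$. Then $C_k\ge c$, and $k$ is reliable by (G2). By (G1), all members read Step 2 correctly and obtain $\tilde C=\min(C_k,g)$. If $\tilde C<g$, a total on $k$ in Step 3 is zero exactly when the coordinator has joined. Thus no member adopts $k$ unless the coordinator does.

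Conversely, if she adopts $k$, then $\omega\mu_k>12L$, so all members trust $k$ by (G3). The two blocks of Step 3 cover players $2,\dots,g$, since $2\tilde C\ge g$. Hence all members adopt $k$.

In a tour, each cohort visits each arm $k\ne u$ once, and never meets another cohort there. A total of at least $5L$ in the first tour shows that the cohort fits and that $k$ is reliable. A zero in the second tour then shows that the committee is on $k$.

Conversely, suppose that the committee adopted $\nu$, and take $u\ne\nu$. Every listener gets at least $5L$ on $\nu$ in the first tour, by (G3). She gets zero in the second, because $g>C_\nu$. This proves agreement.

Finally, let $k$ attain $\Lambda$, let $c\le C_k<2c$, and let $\lambda\ge208L\Lambda$. Then $K+M/c\le2\Lambda\mu_k$, so $\omega\ge\lfloor104L/\mu_k\rfloor\ge52L/\mu_k$. Also $C_k<g$. By (G3), the coordinator adopts $k$ or an earlier arm in this stage. The first such budget is at most $416L\Lambda$. ∎

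**Proof of Lemma 4.3.** Players with no role in a block avoid $\nu$. Cover players $2,\dots,M$ from left to right by $\lceil(M-1)/C\rceil\le Q$ *windows*. Each window is an interval of exactly $C$ players, and only the last two may overlap. While a window pulls $\nu$, the coordinator sends it a bit by joining or staying away. By (G1), the bit is read correctly.

(a) An interval of length $n$ meets at most $n/C+3$ windows. So there are $O(Q)$ pairs of a message and a window that meets its address. The coordinator gives each pair a slot of $O(L)$ blocks, with the slots of each window consecutive. She first tells every window, in a fixed order, its range of slots. She then sends the messages with their addresses, and pads to a fixed length. This takes $O(LQ)$ blocks.

(b) By a dispatch, she tells each interval its time slot and the integer requested. She knows her own integer, so let $S$ be such an interval with player 1 removed. Treat the binary digits separately. Let $s\le h$ be the number of members of $S$ whose current digit is 1.

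To ask whether $s\ge q$, where $1\le q\le h$, the following players pull $\nu$: these $s$ members, the coordinator, and $C-q$ helpers from outside $S$. The load is $C+1+s-q$. So the coordinator's total is zero exactly when $s\ge q$.

The helpers are the first $C-q$ players outside $S$ in the first two windows (or the only window). There are enough of them, because $\min(2C,M-1)-h\ge C-1$. Before each question, the coordinator sends $(S,q)$ to these windows in $O(L)$ blocks. The members of $S$ need not know $q$.

Binary search finds $s$ with $O(L)$ questions, and there are $O(L)$ digits. So each interval takes $O(L^3)$ blocks. ∎

**Proof of Lemma 4.4.** We first show by induction on $i$ that every sweep is read correctly, and that
$$
m_i=\Big(M-\sum_{k\in F_i}C_k\Big)_+,\qquad\text{with }\hat C_k=C_k\text{ on }F_i\text{ if }m_i>0.\tag{2}
$$
Put $\bar C_k=\min(C_k,m_{\ell(k)})$, and $\bar C_k=0$ for arms without a level. Correct sweeps give $\hat C_k\le\bar C_k$, with equality unless $k$ is passed over.

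Suppose that some $k\in F_i$, of level $i'$, has $\hat C_k<C_k$. Then either $\hat C_k=m_{i'}$, or $k$ was passed over at some $c$. In the second case, $\lceil M/c\rceil$ arms of level $i'$ have certified capacity at least $c$. In both cases, the certified capacities of level $i'$ sum to at least $m_{i'}$. Adding those of $F_{i'}$ gives $\sum_{k\in F_i}\hat C_k\ge M$, so both sides of the equation in (2) vanish. This proves (2).

In a sweep of step $i$, a tested arm $k$ has load exactly $n_k$ in block $k$, unless it is the only arm outside $F_i$. In that case, (2) and $\sum_kC_k\ge M$ give $n_k\le m_i\le C_k$. Either way, $k$ is overloaded exactly when $n_k>C_k$. Arms of level $i$ are reliable for length $2^i$ by (G2), so the binary searches are correct. This completes the induction. By (2), all surveys have the same $m_i$ and $\bar C_k$.

*Levels.* By (G2) and (G3),
$$
\ell(k)=i\ \Rightarrow\ \mu_k>12L\,2^{-i},\qquad k\text{ has no level below }i\ \Rightarrow\ \mu_k<104L\,2^{-i}.\tag{3}
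$$
Here $i$ is at most the current step, and the second claim is trivial for $i\le0$. Arms in $F_i$ have means above $192L2^{-i}$, so they are strictly better than every arm with no level below $i$. The greedy allocation therefore gives such an arm at most $m_i$ players. Taking $i=\ell(k)$, or the final step if $k$ has no level, shows that $n^*\in\mathcal X$.

*Cost.* By (3), arms outside $F_i$ have means below $832L2^{-i}$. During the $K2^i$ rounds of a sweep's blocks, the arms of $F_i$ are exactly full. These rounds therefore cost at most $832LMK$ in total.

A step has $O(L^2)$ sweeps. Only $O(L)$ steps start before the horizon, since step $i$ lasts at least $2^i$ rounds. The loads of a sweep sum to at most $K$ in item 2, and to at most $2c\lceil M/c\rceil\le4M$ in item 3. So each dispatch has $O(K)$ messages of total address length $O(M+K)=O(CQ_0)$, as Lemma 4.3 requires.

*The maximizer.* Let $x$ maximize the strictly concave objective of (1) over $\mathcal X$. It suffices to show that $x_k\le\hat C_k$ for all $k$. Otherwise, some $k$ was passed over at $c=\hat C_k<x_k$. The $\lceil M/c\rceil$ arms $k'$ kept at that point have $\hat\mu^j_{k'}\ge\hat\mu^j_k$ and $\bar C_{k'}\ge c$. One of them has $x_{k'}<c$, because the total mass is $M$ and $x_k>0$. Moving a little mass from $k$ to $k'$ increases the objective, a contradiction.

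*The value $\hat W$.* By (3), $12L\hat W\le W\le104L\sum_kn_k^*2^{-\ell(k)}$. In each level, either $\hat C_k=\bar C_k\ge n^*_k$ for all arms, or the certified capacities sum to at least $M$. So $n^*$ can be rearranged within levels to fit under $\hat C$. Hence $\sum_kn_k^*2^{-\ell(k)}\le\hat W$. ∎

**Proof of Lemma 4.5.** The schedule consists of at most $K$ messages of total address length at most $M+2K$, so one dispatch delivers it. The reported cells of arm $k$ belong to an interval of at most $\phi s_k/\tau+3$ players. Cutting these intervals into pieces of size at most $h$ gives at most $4K+\phi M/h\le5Q$ pieces, so one tally suffices.

Ignore arms with $\bar C_k=0$. All others have $x_k^j>0$, because the square root has infinite slope at zero. We claim that
$$
|\hat\mu_k^{j+1}-\mu_k|\le\sqrt{\frac{L}{\phi\tau x_k^j}}=\frac{\beta_j}{8\sqrt{x_k^j}}.\tag{4}
$$
This is trivial if $\tau x_k^j<1$. Otherwise $s_k\ge\tau x_k^j/2$. The cells are chosen before the play rounds begin, so by Hoeffding's inequality their average violates (4) with probability at most $2e^{-L}$. A union bound over arms and batches gives failure probability at most $1/(MT)$.

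For $z\in\mathcal X$, put
$$
r(z)=W-\langle z,\mu\rangle\ge0,\qquad e_j(z)=\sum_kz_k|\hat\mu_k^j-\mu_k|,\qquad \alpha_j=\beta_j\sqrt{MK}+M2^{-j}.
$$
We prove by induction that $e_j(z)\le r(z)/4+\alpha_j$ on $\mathcal X$. For $j=0$, this holds because $e_0\le M$.

Write $x=x^j$. First-order optimality over $\mathcal X$ gives
$$
\beta_j\sum_k\frac{z_k}{\sqrt{x_k}}\le\beta_j\sum_k\sqrt{x_k}+\langle x-z,\hat\mu^j\rangle .
$$
The first term on the right is at most $\alpha_j$, by Cauchy–Schwarz. The second is at most $r(z)-r(x)+e_j(x)+e_j(z)$. By the induction hypothesis,
$$
\beta_j\sum_k\frac{z_k}{\sqrt{x_k}}\le\tfrac54r(z)-\tfrac34r(x)+3\alpha_j.\tag{5}
$$
Combining (4) and (5) gives $e_{j+1}(z)\le\frac5{32}r(z)+\frac38\alpha_j$. Since $\alpha_{j+1}\ge\alpha_j/2$, the induction is complete.

Taking $z=n^*$ in (5) gives $r(x^j)\le4\alpha_j$. Including rounding, the play rounds of batch $j$ cost at most $4\cdot2^j\alpha_j+K$. Summing over $2^j\le T$ proves the lemma. ∎

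**Proof of Theorem 5.1.** The regret of a round lies in $[0,W]$, and $W\le M$. So the failure events contribute $O(1)$, and stopping at the horizon only helps. Assume $W>0$. Let $\Gamma=MK$ if $d\ge1$, and $\Gamma=M\sqrt{KT}$ if $d=0$.

*Phase 1.* If $d\ge1$, then $\mu^\circ=0$ and nobody switches to Exp3. Lemma 4.2 then gives $\lambda W\le832LMK$ for every budget used. If $d=0$, then $\lambda W\le416LM\sqrt{KT}$ for every budget before the fallback.

A stage lasts $O(L\lambda)$ rounds, and each budget has $O(L)$ stages. The fallback blocks last $O(\lambda)$ rounds, where $\lambda$ is the preceding budget. So Phase 1 costs $\tilde O(\Gamma)$, counting only up to the end of the fallback blocks when $d=0$.

*The fallback is reached and $d=0$.* By Lemma 4.2, $\Lambda>\sqrt{KT}$, and hence $W\le M\mu^\circ+2M\sqrt{K/T}$. If $\mu^\circ<\sqrt{K/T}$, then any behavior has regret at most $TW\le3M\sqrt{KT}$.

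Otherwise all players switch, by (G1). Exp3 has expected regret at most $\sqrt{2TK\ln K}$ relative to each fixed arm, even against an adaptive adversary (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). An arm of capacity $M$ pays its mean whatever the others do. So the remaining expected regret is at most $2M\sqrt{KT}+M\sqrt{2TK\ln K}$.

*All other runs.* There are $O(L)$ batches. Since $\omega Q_0\le2\lambda$, each dispatch with budget $Q_0$ costs $\tilde O(\lambda W)=\tilde O(\Gamma)$. Since $W\le104L\hat W$, each tally costs
$$
\tilde O(Q\omega W)=\tilde O\Big(\Gamma+M\big(KT/(M-C)\big)^{1/3}\Big).
$$
We have $M-C\ge\max(d,1)$. With Lemmas 4.4 and 4.5, the regret is
$$
\tilde O\Big(\Gamma+M\big(KT/\max(d,1)\big)^{1/3}+\sqrt{MKT/\phi}\Big).
$$
As $\phi\ge1/M$, this is always $\tilde O(M\sqrt{KT})$. If $\phi=1$, it also gives the second claim.

It remains to treat $d\ge1$ and $\phi<1$. Since $Q\ge M/C$, this forces $h=M-C$. Also,
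$$
\omega\hat W\le\frac{\lambda}{K}\cdot\frac{W}{12L}\le70M,
$$
so $Q\ge(KT/h)^{1/3}/70$. Therefore $\sqrt{MKT/\phi}=M\sqrt{KT/(hQ)}=O(M(KT/d)^{1/3})$. ∎

### A.2 Proofs for the lower bound

A *$\rho$-random restriction* leaves each Boolean variable free with probability $\rho$ and otherwise fixes it to a uniform value, independently across variables. We use the following published result.

**Switching lemma** (Rossman, 2019; the depth-two case of Harsha et al., 2023, Theorem 1.1). *There is an absolute constant $\kappa\ge1$ such that the following holds for every CNF formula with at most $N$ clauses, of any width. After a $\rho$-random restriction, its decision-tree depth is at least $s$ with probability at most $(\kappa\rho\log_2(2N))^s$.*

**Proof of Lemma 5.3.** We first reduce each player to a single coin. Independently, draw two copies $Y_p^{+1},Y_p^{-1}$ of each $X_p$, uniform signs $y_p$, and a set $U$ that contains each $p$ with probability $\rho$. Realize $X_p$ as $Y_p^{y_p}$, and put
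$$
V_{p,k}=\delta_{p,k}(Y_p^{y_p})-\delta_{p,k}(Y_p^{-y_p}).
$$
Then $\sum_kV_{p,k}^2\le4\eta^2$, so $|V_{p,k}|/\rho\le1/2$. Given $X$, averaging over $U$ and the unused copies turns $\prod_{p\in U}(1\pm V_{p,k}/\rho)$ into $\prod_p(1\pm\delta_{p,k}(X_p))$. Hence
$$
P_k^\pm(E)=\mathbb E\Big[\mathbb 1_E\prod_{p\in U}(1\pm V_{p,k}/\rho)\Big].
$$

Given the copies $Y$, each event $\{X_p\in A_p\}$ is a constant or a literal in $y_p$. So $\mathbb 1_E$ is a CNF in $y$ with at most $N$ clauses. Fixing the signs outside $U$ is a $\rho$-random restriction. Choose a decision tree of minimum depth for the restricted formula, and let $J\subseteq U$ be the set of signs it queries on input $y$. The switching lemma gives $\mathbb P(|J|\ge s)\le2^{-s}$. Therefore
$$
\mathbb E\big[|J|\,\big|\,E\big]\le\sum_{s\ge1}\min\Big\{1,\frac{2^{-s}}{\mathbb P(E)}\Big\}\le\log_2\frac1{\mathbb P(E)}+2.\tag{6}
$$

Now condition on $Y$, the restriction and the leaf reached. Then $\mathbb 1_E$ is fixed, and the signs in $U\setminus J$ are independent and uniform. Each $V_{p,k}$ is odd in $y_p$, so the factors with $p\in U\setminus J$ average to one. Thus
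$$
\frac{P_k^\pm(E)}{\mathbb P(E)}=\mathbb E\Big[\prod_{p\in J}(1\pm V_{p,k}/\rho)\,\Big|\,E\Big].
$$
Apply Jensen's inequality to $-\ln$ for each sign, and add the two results. The first-order terms cancel:
$$
\ln\frac{\mathbb P(E)^2}{P_k^+(E)P_k^-(E)}\le\mathbb E\Big[\sum_{p\in J}-\ln\Big(1-\frac{V_{p,k}^2}{\rho^2}\Big)\,\Big|\,E\Big]\le\frac2{\rho^2}\,\mathbb E\Big[\sum_{p\in J}V_{p,k}^2\,\Big|\,E\Big].
$$
The set $J$ does not depend on $k$. Summing over $k$ and applying (6) proves the lemma. ∎

**Proof of Theorem 5.2.** Let $0\le d\le M/2$, and give every arm capacity $M-d$. Fix an algorithm, and let $\mathcal R$ be its worst-case regret over Bernoulli instances with these capacities. Regret is continuous in the means, so the bounds below also hold if the means must be distinct.

*Step 1: the term $MK$.* Give a uniformly random arm mean one, and all others mean zero. Until a player first pulls that arm, she sees only zeros. So in each of the first $\lfloor K/4\rfloor$ rounds, she is on it with probability at most $1/4$. Since $W\ge M/2$,
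$$
\mathcal R\ge\tfrac M4\lfloor K/4\rfloor\ge MK/32.\tag{7}
$$

*Step 2: reduction to testing.* Under $P_0$, all means are $1/2$. Under $P_k$, arm $k$ instead has mean $1/2+\Delta$, where $\Delta\le1/8$. Under $P_k$, round $t$ costs at least $\Delta(M/2-\psi_t(k))$. For a random variable $Z$, write $P^Z$ for its law under $P$. Suppose that
$$
\frac1K\sum_k\mathrm{TV}\big(P_0^{a_t^p},P_k^{a_t^p}\big)\le\frac18\qquad\text{for all }p,t.\tag{8}
$$
Then $\frac1K\sum_kP_k(a_t^p=k)\le\frac1K+\frac18\le\frac38$. Averaging the regret over $k$ gives
$$
\mathcal R\ge\Delta MT/8.\tag{9}
$$

*Step 3: the square-root terms.* Each observed sample of arm $k$ adds at most $4\Delta^2$ to $\mathrm{KL}(P_0\|P_k)$. For the joint history of all players, these divergences sum over $k$ to at most $4\Delta^2MT$. By Pinsker's and Jensen's inequalities, (8) holds with $\Delta=\frac1{12}\sqrt{K/(MT)}$. So $\mathcal R=\Omega(\sqrt{MKT})$.

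If $d=0$, a player's history depends only on her own $T$ samples and the random seeds. We may then take $\Delta=\frac1{12}\sqrt{K/T}$, which gives $\mathcal R=\Omega(M\sqrt{KT})$.

From now on, let $d\ge1$. Let $\Pi$ be the set of pairs $(t,k)$ such that arm $k$ is overloaded in round $t$. Under $P_0$, each such pair costs at least $M/4$. Therefore
$$
\mathbb E_0|\Pi|\le b:=4\mathcal R/M.
$$
Take $N=KTM^d+1$, so that $1/\rho=O(dL)$ in Lemma 5.3. For a small absolute constant $\varepsilon$, set
$$
\Delta=\frac{\varepsilon}{dL^2}\sqrt{\frac{K}{T(b+K)}},\qquad \eta=24\Delta\sqrt{LT}.
$$
Then $\eta\le\rho/4$. We verify (8) for a fixed pair $(p_0,t_0)$. Put $Z=(\Pi,a_{t_0}^{p_0})$. Condition on all random seeds, so that the players are deterministic. Let $X_p=(X_{p,k,t})_{k,t}$ be the samples of player $p$.

*Step 4: each value of $Z$ is a conjunction of clauses.* Given a candidate pattern $\pi$, define the *solo run* of player $p$. She follows her policy and receives $X_{p,k,t}\mathbb 1\{(t,k)\notin\pi\}$ when she pulls $k$ in round $t$. This run is a function of $X_p$ alone.

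By induction on $t$, we have $\Pi=\pi$ if and only if the solo runs together overload exactly the pairs in $\pi$. In that case, the real and solo runs coincide. The requirements on the solo runs are as follows.

- For $(t,k)\in\pi$: every set of $d$ players contains a player who pulls $k$ in round $t$.
- For $(t,k)\notin\pi$: outside every set of $d-1$ players, some player avoids $k$ in round $t$.

Each pair contributes at most $M^d$ clauses. One more clause fixes $a_{t_0}^{p_0}$. So each event $\{Z=z\}$ is a conjunction of at most $N$ clauses.

*Step 5: stopped likelihood ratios.* For player $p$ and arm $k$, let $\xi_1,\xi_2,\dots$ be the values $2X_{p,k,t}-1$ at her successive pulls of $k$, whether or not the arm is overloaded. Say that she is *stopped* at the first $n$ with $|\xi_1+\dots+\xi_n|>3\sqrt{Ln}$. Let $\sigma_{p,k}$ be this $n$, or her total number of pulls of $k$ if she is never stopped. Define
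$$
1+\delta_{p,k}=\prod_{i\le\sigma_{p,k}}(1+2\Delta\xi_i).
$$
The stopped sum has absolute value at most $4\sqrt{L\sigma_{p,k}}$. Since $|\ln(1+u)-u|\le u^2$ for $|u|\le1/2$,
$$
|\ln(1+\delta_{p,k})|\le8\Delta\sqrt{L\sigma_{p,k}}+4\Delta^2\sigma_{p,k}\le12\Delta\sqrt{L\sigma_{p,k}}\le1.
$$
Hence $|\delta_{p,k}|\le24\Delta\sqrt{L\sigma_{p,k}}$. As $\sum_k\sigma_{p,k}\le T$, we obtain $\sum_k\delta_{p,k}^2\le\eta^2$.

Under $P_0$, the running value of $\delta_{p,k}$ is a martingale of mean zero. Within a round, the increments of different players are conditionally independent. So both products $\prod_p(1\pm\delta_{p,k})$ are positive and have mean one. They are the densities, with respect to $P_0$, of probability measures $P_k^\pm$.

Under $P_k^+$, a player's samples at her pulls of $k$ have mean $1/2+\Delta$ until she is stopped. Thus the games under $P_k^+$ and $P_k$ can be coupled to agree unless somebody is stopped on $k$. Under $P_k$, the drift after $n$ pulls is $2\Delta n\le\sqrt{Ln}$. Hoeffding's inequality and a union bound give
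$$
\mathrm{TV}\big((P_k^+)^Z,P_k^Z\big)\le2MTe^{-2L}\le\tfrac1{16}.\tag{10}
$$

*Step 6: the information in the overloads.* On $\{Z=z\}$, each $\delta_{p,k}$ equals the same quantity computed in the solo run. The solo version is a function of $X_p$ alone. By the arguments of Step 5, it has mean zero and obeys the same pointwise bound. So Lemma 5.3 applies to $E=\{Z=z\}$ whenever this event has positive probability.

Multiply its conclusion by $P_0(Z=z)$ and sum over $z$:
$$
\sum_k\Big[\mathrm{KL}\big(P_0^Z\|(P_k^+)^Z\big)+\mathrm{KL}\big(P_0^Z\|(P_k^-)^Z\big)\Big]\le\frac{8\eta^2}{\rho^2}\big(H(Z)+2\big),
$$
where $H(Z)$ is the entropy under $P_0$ in bits. The second divergence is nonnegative and may be dropped. Listing the pairs in $\Pi$, an end marker and the action is a prefix-free code for $Z$. So $H(Z)=O(L(1+\mathbb E_0|\Pi|))$.

Now average over the seeds, using the convexity of the divergence:
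$$
\frac1K\sum_k\mathrm{KL}\big(P_0^Z\|(P_k^+)^Z\big)=O\Big(\frac{d^2L^4\Delta^2T(b+1)}{K}\Big)=O(\varepsilon^2).
$$
For small $\varepsilon$, Pinsker's inequality and (10) give (8).

By (9), $b\ge\Delta T/2$. By (7), $b+K\le9b$. Substituting the value of $\Delta$ yields
$$
b^{3/2}\ge\frac{\varepsilon\sqrt{KT}}{6dL^2}.
$$
Hence $\mathcal R=Mb/4=\Omega\big(M(KT/(d^2L^4))^{1/3}\big)$. Together with Steps 1 and 3, this proves the theorem. ∎
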